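# Penalty-Independent Convergence of Quasi-Newton Methods for Strongly Convex Problems with Linear Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian for a strongly convex cost with bounded Hessian and $m$ linear equality constraints is minimized without preconditioning. With exact line searches, $m+1$ iterations of the DFP or BFGS method are shown to reduce the error in the function value by a factor independent of the penalty, the constraint matrix, and the dimension. No smaller number of iterations suffices. If the Hessian of the cost has its eigenvalues in $[1/\kappa,1]$, BFGS with Wolfe steps attains relative error $\epsilon$ in $O((m+1)\log 2\kappa+\kappa\log(1/\epsilon))$ iterations, whereas earlier bounds grow with the penalty. The Fletcher–Reeves and Polak–Ribière methods behave differently. With two constraints, no fixed number of their iterations gives a uniform reduction, even for a nearly quadratic cost.

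**Key Words.** Augmented Lagrangians, preconditioning, quasi-Newton methods, conjugate gradient methods, global convergence rates.

## 1. Introduction

The effect of a large penalty on unpreconditioned minimization methods is studied. In Ref. 1, Hager removes the ill conditioning of the augmented Lagrangian $f+\lambda^Th+r|h|^2$ with the preconditioner $(I+rB^TB)^{-1}$, where $B$ is the Jacobian of the $m$ constraints. He applies it to steepest descent, to conjugate gradients, and to the Davidon–Fletcher–Powell (DFP) method, and he reports a problem on which his conjugate gradient algorithm hardly converges without it. For DFP, he observes that preconditioning changes only the starting matrix. Since the method updates this matrix as it proceeds, a question arises: how many iterations is the preconditioner worth to each of the three methods?

We answer this question, in the worst case and in exact arithmetic, for linear constraints and a strongly convex cost with bounded Hessian. With the preconditioner, one iteration of any of the methods reduces the error by a factor independent of $r$ and $B$. Without it, DFP and BFGS with exact line searches need exactly $m+1$ iterations to guarantee such a factor. Conjugate gradients need two iterations when $m=1$, and no fixed number suffices when $m\ge2$. For BFGS, we also obtain an explicit linear rate that allows inexact line searches. With exact searches, we obtain a superlinear rate when the Hessian is Lipschitz continuous, and a local result for nonlinear constraints at a regular minimizer satisfying the second-order sufficient condition.

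The number $m+1$ is familiar for quadratic costs. Luenberger (Ref. 2) uses cycles of $m+1$ conjugate gradient steps to remove the $m$ large eigenvalues created by a penalty, and DFP generates the same points as conjugate gradients on a quadratic (Ref. 3). That argument rests on polynomials in a fixed Hessian, so for other costs it gives only asymptotic information. Our results show that the global, uniform statement survives for the quasi-Newton methods and fails for conjugate gradients.

The closest earlier results for nonquadratic functions are the global BFGS estimates of Jin, Jiang, and Mokhtari (Refs. 4 and 5) and of Rodomanov (Ref. 6). Suppose that the variables are chosen so that the Hessian has its eigenvalues in $[1/\kappa,1]$, and let $Q_0$ be the initial Hessian approximation. For Wolfe steps with parameters $c_1,c_2$, Theorem 4.1 of Ref. 5 bounds the relative error after $N$ iterations by

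$$\left[1-2c_1(1-c_2)\kappa^{-1}e^{-\Psi/N}\right]^N,\qquad \Psi=\operatorname{tr}Q_0-n-\log\det Q_0. \tag{1}$$

The estimates of Refs. 4 and 6 contain the same $\Psi$. For an augmented Lagrangian with independent constraints, $\Psi$ grows like $m\log r$, so (1) tends to one as $r\to\infty$ for every fixed $N$. Theorem 4.1 below has the same eventual rate, up to an absolute constant. When $Q_0\preceq I$, it does not depend on how small the small eigenvalues of $Q_0$ are. A different approach appears in Ref. 7, where linear constraints are built into the step computation and the analysis reduces to BFGS in their null space.

Our proofs build on the trace and determinant technique of Powell (Ref. 8) and of Byrd and Nocedal (Ref. 9), and they use changes of variables and arithmetic-geometric means as in Refs. 4 and 5. The unequal response of quasi-Newton updates to large and small eigenvalues was studied for two-dimensional quadratics in Ref. 10. The new ingredient here is an inequality for the determinant of a shifted matrix that includes the current gradient. Poor behavior of nonlinear conjugate gradient methods is documented in Refs. 11 and 12. In our examples, the cost is fixed and arbitrarily well conditioned, and the penalty is exactly quadratic.

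Section 2 formulates the problem and states the classification of the three methods. Section 3 proves the determinant inequality, and Section 4 derives the convergence rates. Section 5 treats conjugate gradients.

## 2. Penalized Problems

Let $|\cdot|$ denote the Euclidean norm, and write $A\preceq C$ when $C-A$ is positive semidefinite. Gradients of scalar functions are column vectors. Given $m\ge0$ and $\kappa>1$, let $\mathcal P(m,\kappa)$ be the class of functions

$$F(x)=f(x)+\lambda^T(Bx-b)+r|Bx-b|^2,\qquad x\in R^n, \tag{2}$$

where $f$ is twice continuously differentiable and

$$\kappa^{-1}I\preceq\nabla^2f(x)\preceq I\quad\text{for every }x. \tag{3}$$

The dimension $n$, the $m\times n$ matrix $B$, the vectors $b$ and $\lambda$, and the penalty $r\ge0$ are arbitrary. Other scalings of $f$ are discussed in Remark 4.1.

For iterates $x_{k+1}=x_k+\alpha_kp_k$ with $\alpha_k>0$, set

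$$g_k=\nabla F(x_k),\quad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k,\quad \Delta_k=F(x_k)-\min F.$$

If a gradient vanishes, the iteration stops and all later errors are zero. Steepest descent takes $p_k=-g_k$. The conjugate gradient method takes $p_0=-g_0$ and $p_{k+1}=-g_{k+1}+\beta_kp_k$, where

$$\beta_k=|g_{k+1}|^2/|g_k|^2\quad\text{or}\quad\beta_k=g_{k+1}^Ty_k/|g_k|^2$$

in the Fletcher–Reeves and Polak–Ribière versions, respectively. The BFGS method takes $p_k=-Q_k^{-1}g_k$, where $Q_0$ is symmetric and positive definite and

$$Q_{k+1}=Q_k-\frac{g_kg_k^T}{\gamma_k}+\frac{y_ky_k^T}{\sigma_k},\qquad \gamma_k=g_k^TQ_k^{-1}g_k,\quad\sigma_k=y_k^Ts_k. \tag{4}$$

This is the usual update, since $Q_ks_k$ is a multiple of $g_k$. It preserves positive definiteness when $\sigma_k>0$. The unpreconditioned method has $Q_0=I$.

By Dixon's theorem (Ref. 13), DFP and BFGS generate the same points when they use exact line searches and the same starting point and matrix. Our statements about BFGS with exact searches therefore hold for DFP as well.

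Define the *index* of a method to be the least $N$ for which there exists $q<1$ such that

$$\Delta_N\le q\Delta_0\quad\text{for every }F\in\mathcal P(m,\kappa)\text{ and every }x_0.$$

If there is no such $N$, the index is infinite. Since

$$\kappa^{-1}(I+rB^TB)\preceq\nabla^2F\preceq2(I+rB^TB),$$

one exact steepest descent step with Hager's preconditioner gives $q=1-1/(2\kappa)$. Thus all three preconditioned methods have index one.

**Theorem 2.1.** For every $\kappa>1$, the unpreconditioned methods with exact line searches and no restarts have the following indices on $\mathcal P(m,\kappa)$.

| Method | $m=0$ | $m=1$ | $m\ge2$ |
|---|---|---|---|
| Steepest descent | 1 | $\infty$ | $\infty$ |
| Fletcher–Reeves, Polak–Ribière | 1 | 2 | $\infty$ |
| DFP, BFGS | 1 | 2 | $m+1$ |

The first row is classical. The proof is completed in Section 5, where restarts are also considered. We begin with a lower bound that follows from the standard Krylov space argument.

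**Proposition 2.1.** Each method in Theorem 2.1 has index at least $m+1$.

**Proof.** We may assume that $m\ge1$. Start at the origin of $R^{m+1}$, with coordinates $\xi_0,\dots,\xi_m$, and take

$$F=\sum_{i=0}^m\left[\xi_i+\tfrac12(1+ir)\xi_i^2\right].$$

This function lies in $\mathcal P(m,\kappa)$, and $\Delta_0\ge1/2$. Let $A$ be its Hessian. By induction, $p_k$ lies in the span of $g_0,\dots,A^kg_0$. For BFGS, this holds because the range of $Q_k-I$ lies in the span of $g_0,\dots,g_k$.

Hence the coordinates of $x_m$ are the values at $0,\dots,m$ of a polynomial of degree less than $m$. Their $m$th difference vanishes, so $|\xi_0|\le2^mt$, where $t=|(\xi_1,\dots,\xi_m)|$. It follows that

$$F(x_m)\ge-(2^m+m)t+rt^2/2\ge-(2^m+m)^2/(2r).$$

Since $F(x_0)=0$, the ratio $\Delta_m/\Delta_0$ tends to one as $r\to\infty$. □

## 3. Determinant Inequality

To cover local results as well, we work with a general twice continuously differentiable $F$. Let $\Omega$ be the connected component of $\{F\le F(x_0)\}$ containing $x_0$. Throughout this section and Theorem 4.1, we assume that $\Omega$ is compact and convex and contains the iterates, and we measure $\Delta_k$ from the minimum over $\Omega$. An exact search selects the first local minimizer on the ray. For a descent method applied to (2), these assumptions hold automatically.

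If $\mu I\preceq\nabla^2F\preceq LI$ on $\Omega$ with $\mu>0$, then the standard inequalities

$$2\mu\Delta_k\le|g_k|^2\le2L\Delta_k,\qquad \sigma_k\ge\mu|s_k|^2,\qquad|y_k|^2\le L\sigma_k \tag{5}$$

hold. The upper bound on $|g_k|^2$ uses the segment from $x_k$ to $x_k-g_k/L$, which stays in $\Omega$ because $F$ decreases along it.

We say that the steps have *efficiency* $\omega>0$ if, for every $k$,

$$\Delta_k-\Delta_{k+1}\ge\omega\pi_k,\qquad\text{where }\pi_k=(g_k^Ts_k)^2/\sigma_k. \tag{6}$$

The following estimates are routine; compare Refs. 4 and 5.

**Lemma 3.1.** Suppose that $\mu I\preceq\nabla^2F\preceq LI$ on $\Omega$ and that $g_k^Tp_k<0$.

(a) An exact search has efficiency $\frac12(\mu/L)^{1/2}$.

(b) The Wolfe conditions $F(x_{k+1})\le F(x_k)+c_1g_k^Ts_k$ and $g_{k+1}^Ts_k\ge c_2g_k^Ts_k$, with $0<c_1<c_2<1$, give efficiency $c_1(1-c_2)$.

(c) The step $\alpha_k=-g_k^Tp_k/(L|p_k|^2)$ has efficiency $\mu/(2L)$.

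**Proof.** The step in (c) decreases $F$ by at least $(g_k^Ts_k)^2/(2L|s_k|^2)$, which is at least $\mu\pi_k/(2L)$ by (5).

For an exact search, $\pi_k=\sigma_k=-g_k^Ts_k$. The decrease is at least $\pi_k^2/(2L|s_k|^2)$ by comparison with (c), and at least $\mu|s_k|^2/2$ by strong convexity. The geometric mean of these bounds gives (a).

In (b), the second condition gives $\sigma_k\ge(1-c_2)|g_k^Ts_k|$, and the first then gives (6). □

The classical analysis uses the identity $\det Q_k=(\pi_k/\gamma_k)\det Q_{k+1}$. It shows that unproductive steps must increase the determinant, but a very small $\det Q_0$ leaves room for many such steps. Replacing $Q_k$ by $Q_k+\tau I$ bounds the initial determinant from below and destroys the identity. The next lemma provides a substitute once a multiple of $g_kg_k^T$ is added too.

**Lemma 3.2.** Consider one BFGS step of any positive length with $\sigma=y^Ts>0$, and mark the new quantities by a plus sign. For all $\tau>0$ and $\delta>0$,

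$$\frac{\det(Q+\tau I+gg^T/\delta)}{\det(Q_++\tau I+g_+g_+^T/\delta)}\le\left(1+\frac\delta\gamma\right)\left(\frac\pi\delta+\frac{2\tau|s|^2}\sigma\right). \tag{7}$$

**Proof.** The matrix $Q-gg^T/\gamma$ is positive semidefinite and annihilates $s$. Hence

$$G=Q-gg^T/\gamma+\tau I$$

is positive definite, and $s^TGs=\theta$, where $\theta=\tau|s|^2$. Introduce the inner product $\langle u,v\rangle=u^TG^{-1}v$ and decompose

$$g=ty+v,\qquad\langle v,y\rangle=0.$$

Then $g_+=(t+1)y+v$, with the same $v$. Put $Y=\langle y,y\rangle$ and $V=\langle v,v\rangle$.

The numerator in (7), divided by $\det G$, equals

$$1+\left(\frac1\gamma+\frac1\delta\right)(t^2Y+V)\le\left(1+\frac\delta\gamma\right)\left(1+\frac V\delta+\frac{t^2Y}\delta\right).$$

The matrix in the denominator is $G+yy^T/\sigma+g_+g_+^T/\delta$. Its determinant, divided by $\det G$, equals

$$\left(1+\frac Y\sigma\right)\left(1+\frac{(t+1)^2Y+V}\delta\right)-\frac{(t+1)^2Y^2}{\sigma\delta}\ge\frac Y\sigma\left(1+\frac V\delta\right).$$

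The ratio in (7) is therefore at most

$$\left(1+\frac\delta\gamma\right)\left[\frac\sigma Y+\frac{t^2\sigma}{\delta(1+V/\delta)}\right]. \tag{8}$$

The Cauchy–Schwarz inequality gives $(u^Ts)^2\le\theta\langle u,u\rangle$ for every $u$. Taking $u=y$ yields $\sigma/Y\le\theta/\sigma$. Taking $u=v$ and using $t\sigma=g^Ts-v^Ts$ yields

$$t^2\sigma^2\le\left(|g^Ts|+\sqrt{\theta V}\right)^2\le\left[(g^Ts)^2+\theta\delta\right](1+V/\delta).$$

Thus the bracket in (8) is at most $\pi/\delta+2\theta/\sigma$. □

Given $\tau>0$ and a positive nonincreasing sequence $\delta_k$, define

$$Z_k=Q_k+\tau I+g_kg_k^T/\delta_k.$$

Replacing $\delta_k$ by $\delta_{k+1}$ can only increase the denominator of (7). Consequently,

$$\det Z_0\le\det Z_N\prod_{k=0}^{N-1}\left(1+\frac{\delta_k}{\gamma_k}\right)\left(\frac{\pi_k}{\delta_k}+\frac{2\tau|s_k|^2}{\sigma_k}\right). \tag{9}$$

The parameters $\tau$ and $\delta_k$ belong to the analysis only. The algorithm is unchanged.

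## 4. Quasi-Newton Methods

We now apply (9) with $\delta_k$ proportional to the error. In the proofs, we assume that $\Delta_N>0$, since otherwise there is nothing to prove, and we write

$$a_k=|g_k|^2/\gamma_k,\qquad e_k=1-\Delta_{k+1}/\Delta_k,\qquad\bar e=\frac1N\sum_{k<N}e_k.$$

The arithmetic-geometric mean inequality gives

$$\Delta_N\le(1-\bar e)^N\Delta_0. \tag{10}$$

**Theorem 4.1.** Suppose that $\kappa^{-1}M\preceq\nabla^2F\preceq M$ on $\Omega$ for some positive-definite $M$. Suppose also that $Q_0\preceq M$ and that at most $m$ eigenvalues of $M^{-1}Q_0$ are less than $\nu$, where $0<\nu\le1$. Put $\chi=\kappa/\nu$. If the BFGS steps have efficiency $\omega$, then, for every $N>m$,

$$\Delta_N\le\left[1-\frac\omega{6\chi}(48\chi)^{-(m+1)/(N-m)}\right]^N\Delta_0. \tag{11}$$

In particular,

$$\Delta_N\le\left(1-\frac\omega{17\chi}\right)^N\Delta_0\quad\text{when }N\ge m+(m+1)\log(48\chi). \tag{12}$$

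**Proof.** A linear change of variables $x=U\tilde x$ replaces $Q_k$ by $U^TQ_kU$ and leaves $\Delta_k$ and $\pi_k$ unchanged. We may therefore take $M=I$, so that (5) holds with $\mu=1/\kappa$ and $L=1$. Choose

$$\delta_k=2\Delta_k/\kappa,\qquad\tau=t/\chi,\qquad t=\tfrac1{24}(48\chi)^{-(m+1)/(N-m)}.$$

We estimate the three parts of (9). Summing (4) gives

$$Q_N+\sum_{k<N}g_kg_k^T/\gamma_k=Q_0+\sum_{k<N}y_ky_k^T/\sigma_k. \tag{13}$$

Multiply by the orthogonal projector onto the span of $g_0,\dots,g_{N-1}$ and take the trace. The projector has rank at most $N$, while $Q_0\preceq I$ and $|y_k|^2/\sigma_k\le1$. Hence $\sum_{k<N}a_k\le2N$. Since $\delta_k\le|g_k|^2$,

$$\prod_{k<N}(1+\delta_k/\gamma_k)\le\prod_{k<N}(1+a_k)\le3^N. \tag{14}$$

Next, (5) and (6) give $\pi_k/\delta_k\le\kappa e_k/(2\omega)$ and $2\tau|s_k|^2/\sigma_k\le2\nu t$. Therefore,

$$\prod_{k<N}\left(\frac{\pi_k}{\delta_k}+\frac{2\tau|s_k|^2}{\sigma_k}\right)\le\nu^N\left(\frac{\chi\bar e}{2\omega}+2t\right)^N. \tag{15}$$

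Finally, obtain $\hat Q$ from $Q_0$ by raising each eigenvalue below $\nu$ to $\nu$. Then

$$\det(\hat Q+\tau I)\le(1+\nu/\tau)^m\det(Q_0+\tau I)\le(2\chi/t)^m\det Z_0.$$

By (13),

$$Z_N\preceq\hat Q+\tau I+\sum_{k<N}y_ky_k^T/\sigma_k+g_Ng_N^T/\delta_N.$$

Adding $uu^T$ to a matrix whose eigenvalues are at least $\nu$ multiplies its determinant by at most $1+|u|^2/\nu$. Since $|y_k|^2/\sigma_k\le1$ and $|g_N|^2/\delta_N\le\kappa$, we obtain

$$\det Z_N\le(2/\nu)^N(2\chi)^{m+1}t^{-m}\det Z_0. \tag{16}$$

Substitution of (14)–(16) into (9) yields

$$1\le6^N(2\chi)^{m+1}t^{-m}\left(\frac{\chi\bar e}{2\omega}+2t\right)^N.$$

If $\chi\bar e/(2\omega)\le2t$, the right side is at most $24^N(2\chi)^{m+1}t^{N-m}=1/24$, a contradiction. Thus $\bar e>4\omega t/\chi$, and (10) gives (11). Under the condition in (12), the power of $48\chi$ in (11) is at least $1/e$, and $6e<17$. □

**Corollary 4.1.** Apply BFGS with $Q_0=I$ to any $F\in\mathcal P(m,\kappa)$, from any starting point. Then (11) and (12) hold with $\chi=\kappa$. One may take $\omega=1/(2\sqrt\kappa)$ for exact searches, $\omega=c_1(1-c_2)$ for Wolfe steps, and $\omega=1/(2\kappa)$ for the explicit step

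$$\alpha_k=-\frac{g_k^Tp_k}{|p_k|^2+2r|Bp_k|^2}. \tag{17}$$

In each case, $\Delta_N\le\epsilon\Delta_0$ as soon as

$$N\ge\max\left\{m+(m+1)\log(48\kappa),\ (17\kappa/\omega)\log(1/\epsilon)\right\}.$$

**Proof.** Take $M=I+2rB^TB$. By (3), $\kappa^{-1}M\preceq\nabla^2F\preceq M$. Also, $I\preceq M$, and $M^{-1}$ is the identity on the null space of $B$. Hence Theorem 4.1 applies with $\nu=1$. The values of $\omega$ come from Lemma 3.1, applied in the variables for which $M=I$. □

The step (17) requires no line search and no linear system involving $B$. With this step, the number of gradient evaluations is also bounded independently of $r$ and $B$.

**Remark 4.1.** The scale of $f$ need not be known. If $\mu I\preceq\nabla^2f\preceq LI$ with $0<\mu\le1\le L$, and $Q_0=I$, take $M=LI+2rB^TB$ and $\nu=1/L$. Then (11) holds with $\chi=L^2/\mu$.

**Remark 4.2.** Theorem 4.1 is not restricted to penalties. With $m=n$ and $\nu=1$, it covers every positive-definite $Q_0\preceq M$. For Wolfe steps, the matrix $M$ need not be known to the algorithm, and $O(n\log2\kappa+\kappa\log(1/\epsilon))$ iterations suffice however severely $Q_0$ underestimates the Hessian.

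The determinant inequality also removes the term $\log\det Q_0$ from the superlinear estimate of Ref. 4, at the price of a term logarithmic in the iteration number.

**Theorem 4.2.** Let $F\in\mathcal P(m,\kappa)$, and suppose that $\nabla^2f$ is Lipschitz continuous with constant $\Lambda$. For BFGS with $Q_0=I$ and exact searches, and for every $N\ge1$,

$$\Delta_N\le\left(\frac{2m\log N+n\kappa+3E+4}N\right)^N\Delta_0,$$

where

$$E=\Lambda(2\kappa^3\Delta_0)^{1/2}(N_0+68\kappa^{3/2}),\qquad N_0=\lceil m+(m+1)\log(48\kappa)\rceil.$$

Here $r$ and $B$ enter only through $\Delta_0$, which stays bounded as $r\to\infty$ if $Bx_0=b$.

**Proof.** Let $\bar x$ minimize $F$, and put $M=\nabla^2F(\bar x)$ and $\epsilon_k=\Lambda(2\kappa^3\Delta_k)^{1/2}$. On the level set of $x_k$, we have $|x-\bar x|\le(2\kappa\Delta_k)^{1/2}$, so $\nabla^2F(x)$ and $M$ differ in norm by at most $\epsilon_k/\kappa$. Both matrices are at least $I/\kappa$. Hence, on this set,

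$$(1+\epsilon_k)^{-1}M\preceq\nabla^2F\preceq(1+\epsilon_k)M.$$

Corollary 4.1 gives $\epsilon_k\le\epsilon_0\exp(-k/(68\kappa^{3/2}))$ for $k\ge N_0$, and therefore $\sum_{k\ge0}\epsilon_k\le E$.

Change variables so that $M=I$. The eigenvalues of the transformed $Q_0$ are the reciprocals of those of the original $M$. They are at most $\kappa$, and at most $m$ of them are less than one. Choose $\tau=N^{-2}$ and $\delta_k=2N\Delta_k$. Then

$$\log\det Z_0\ge-2m\log N. \tag{18}$$

Apply (5) and Lemma 3.1(a) on the level set of $x_k$, with $L=1/\mu=1+\epsilon_k$. This gives

$$\frac{\delta_k}{\gamma_k}\le N(1+\epsilon_k)a_k,\qquad\frac{\pi_k}{\delta_k}\le\frac{(1+\epsilon_k)e_k}N,\qquad\frac{|s_k|^2}{\sigma_k}\le1+\epsilon_k.$$

Since $u\le\exp(u-1)$, the $k$th factor in (9) is at most

$$(1+\epsilon_k)^2(a_k+1/N)(e_k+2/N)\le\exp(2\epsilon_k+a_k+e_k+3/N-2). \tag{19}$$

Taking the trace in (13) and using (5), we also have

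$$\log\det Z_N\le\operatorname{tr}Z_N-n\le n\kappa+N+E+1-\sum_{k<N}a_k. \tag{20}$$

When (18)–(20) are inserted into (9), the $a_k$ cancel, leaving

$$N(1-\bar e)\le2m\log N+n\kappa+3E+4.$$

The result follows from (10). □

For nonlinear constraints, Theorem 4.1 has a local consequence that requires no convexity.

**Theorem 4.3.** Let $f:R^n\to R$ and $h:R^n\to R^m$ be twice continuously differentiable. Suppose that $h(x^*)=0$, that the Jacobian $B=h'(x^*)$ has full row rank, and that $f+h^T\lambda^*$ is stationary at $x^*$ with a Hessian that is positive definite on the null space of $B$. Then there exist $\chi\ge1$, $\epsilon>0$, and $r_0$ with the following property. If

$$r\ge r_0,\qquad|\lambda-\lambda^*|\le\epsilon,\qquad|x_0-x^*|\le\epsilon/\sqrt r,\qquad|h(x_0)|\le\epsilon/r, \tag{21}$$

then, for $F=f+\lambda^Th+r|h|^2$, the set $\Omega$ is compact and convex, and BFGS with $Q_0=I$ and exact searches satisfies (11) with $\omega=1/(2\sqrt\chi)$.

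**Proof.** Let $A$ be the Hessian of $f+h^T\lambda^*$ at $x^*$. Since $A$ is positive definite on the null space of $B$, there exist $r_1,\beta>0$ with $A+r_1B^TB\succeq2\beta I$ (see Ref. 14). For $0<\eta\le1$, define

$$\|v\|^2=|v|^2+r|Bv|^2,\qquad\mathcal E=\{x:\|x-x^*\|\le\eta/\sqrt r\}.$$

Let $c$ denote constants independent of $\eta$ and of $r\ge1$. On $\mathcal E$, Taylor's theorem gives $r|h(x)|\le c\eta$ and $\sqrt r\,|h'(x)-B|\le c\eta$. Now,

$$v^T\nabla^2Fv=v^T\Big[\nabla^2f+\sum_i(\lambda_i+2rh_i)\nabla^2h_i\Big]v+2r|h'v|^2.$$

If $|\lambda-\lambda^*|\le\eta$, the bracketed matrix differs from $A$ by at most $c\eta+o(1)$ as $r\to\infty$, uniformly on $\mathcal E$. Moreover,

$$r|Bv|^2-c\eta^2|v|^2\le2r|h'v|^2\le4r|Bv|^2+c\eta^2|v|^2.$$

Fix $\eta$ small and then $r_0\ge2r_1$ large. There are constants $0<\mu\le1\le L$, independent of $r\ge r_0$, for which

$$\mu\|v\|^2\le v^T\nabla^2Fv\le L\|v\|^2\quad\text{on }\mathcal E.$$

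Assume (21) with $\epsilon\le\eta$. Then $|\nabla F(x^*)^Tv|=|(\lambda-\lambda^*)^TBv|\le\epsilon\|v\|/\sqrt r$. Thus, if $\|x-x^*\|=t/\sqrt r$ with $t\le\eta$,

$$\mu t^2/2-\epsilon t\le r[F(x)-F(x^*)]\le Lt^2/2+\epsilon t.$$

By (21) and Taylor's theorem, $x_0$ has $t\le c\epsilon$. For small $\epsilon$, it follows that $x_0\in\mathcal E$ and that $F(x_0)$ is less than every value of $F$ on the boundary of $\mathcal E$. Hence $\Omega$ is a compact convex subset of the interior of $\mathcal E$, and exact searches remain in it. Apply Theorem 4.1 with $M=L(I+rB^TB)$, $\kappa=L/\mu$, and $\nu=1/L$. □

The method of multipliers supplies starting points that satisfy (21). By Theorem 2.1 of Ref. 1, which is taken from Ref. 14, for large $r$ the local minimizer $x'$ corresponding to a multiplier $\lambda'$ near $\lambda^*$ satisfies

$$|x'-x^*|+|\lambda-\lambda^*|\le c|\lambda'-\lambda^*|/r,\qquad\lambda=\lambda'+2rh(x').$$

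If $|\lambda'-\lambda^*|\le\epsilon$ and $r$ is large, then (21) holds for the next subproblem with $x_0=x'$.

## 5. Conjugate Gradient Methods

All line searches in this section are exact, and every statement applies to both the Fletcher–Reeves and the Polak–Ribière method. With one constraint, these methods inherit the quasi-Newton bound.

**Proposition 5.1.** On $\mathcal P(1,\kappa)$, the conjugate gradient method has index at most two.

**Proof.** Since $g_1^Tg_0=0$, both versions give $p_1=-g_1-\beta_0g_0$ with $\beta_0=|g_1|^2/|g_0|^2$, and $p_1^Ty_0=0$. With $Q_0=I$, formula (4) then gives $Q_1p_1=-g_1$. Hence the first two iterates are those of BFGS, as is well known. Apply Corollary 4.1 with $N=2$. □

Now consider two constraints in $R^3$. Write $x=(w,z)$ with $w=(w_1,w_2)$, and take $Bx=(b_1w_2,b_2z)$ and $b=\lambda=0$. By the choice of $b_1$ and $b_2$, the penalty adds arbitrary positive multiples of $w_2^2$ and $z^2$ to the cost.

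Let $\phi$ be any three times continuously differentiable function with $\kappa^{-1}\le\phi''\le1$ and $\phi'''<0$. One example has $\phi''(t)=\kappa^{-1}+(1-\kappa^{-1})/(1+e^t)$. The fixed cost $\phi(w_1)+(w_2^2+z^2)/2$ gives the following members of $\mathcal P(2,\kappa)$:

$$F=\phi(w_1)+\tfrac12\rho w_2^2+\tfrac12Rz^2,\qquad\rho,R>1. \tag{22}$$

**Theorem 5.1.** Apply the conjugate gradient method without restarts to (22), starting from $(\xi,1/\rho,R^{-3/2})$, where $\phi'(\xi)=1$. For every $N$,

$$\liminf_{R\to\infty}\Delta_N/\Delta_0\ge1-4/\rho.$$

**Proof.** We show that, in the limit, the iterates are confined to a plane in which little descent is possible.

Put $\epsilon=1/R$, and rename $\sqrt R\,z$ as $z$. Then $F=F_0(w)+z^2/2$ is independent of $R$, and the iteration becomes the conjugate gradient method with preconditioner $\operatorname{diag}(1,1,R)$. Scaling the preconditioner does not change the iterates, so we use $H=\operatorname{diag}(\epsilon,\epsilon,1)$. In the new variables, $z_0=\epsilon$ and $g_0=(1,1,\epsilon)$. The normalized directions $q_k=-p_k/(g_k^THg_k)$ satisfy

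$$q_0=\frac{(1,1,1)}{2+\epsilon},\qquad q_{k+1}=\frac{Hg_{k+1}}{g_{k+1}^THg_{k+1}}+\theta_kq_k.$$

Here $\theta_k=1$ for Fletcher–Reeves, and $\theta_k=1-g_{k+1}^THg_k/(g_{k+1}^THg_{k+1})$ for Polak–Ribière. At $\epsilon=0$, the recurrence reads

$$q_{k+1}=(0,0,1/z_{k+1})+\theta_kq_k,\qquad\theta_k=1\ \text{ or }\ \theta_k=1-z_k/z_{k+1}. \tag{23}$$

In all cases $g_k^Tq_k=1$, so $q_k\ne0$. The minimizer of $F$ on a line depends continuously on the base point and the nonzero direction. Hence each iterate converges, as $\epsilon\to0$, to the corresponding iterate of (23), provided that the latter process has $z_k\ne0$ for every $k\ge1$.

In process (23), $w$ remains on the line through its initial value in the direction $(1,1)$. Parameterize this line as $\bar w+t(1,1)$, where $\bar w$ minimizes $F_0$ on it, and put

$$G(t)=\frac d{dt}F_0(\bar w+t(1,1)).$$

The function $G$ is strictly concave, with $G'\ge\rho$, $G(0)=0$, and $G(t_0)=2$. The process can therefore decrease $F$ by at most $G(t_0)^2/(2\rho)=2/\rho$. On the other hand, $\Delta_0\ge\phi(\xi)-\min\phi\ge1/2$. It remains only to prove that $z_k\ne0$ for $k\ge1$.

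We show by induction that $q_k$ is a nonzero multiple of $(1,1,u_k)$, where

$$u_k\ne0,\qquad t_k\ne0,\qquad v_k:=z_k-u_kt_k\ne0. \tag{24}$$

Initially, $u_0=1$ and $v_0=-t_0<0$. Given (24), the line search yields $t_{k+1}\ne t_k$ and

$$z_{k+1}=v_k+u_kt_{k+1},\qquad G(t_{k+1})+u_kz_{k+1}=0. \tag{25}$$

If one of $t_{k+1}$ and $z_{k+1}$ vanished, both would, contrary to $v_k\ne0$. Thus both are nonzero. Write $\eta_j=G(t_j)/t_j>0$.

For Polak–Ribière, $z_{k+1}\ne z_k$, so $\theta_k\ne0$ and $q_{k+1}$ has the required form. Formula (23) gives $q_{k+1}^T(g_{k+1}-g_k)=0$. Let $d_k>0$ be the slope of the chord of $G$ between $t_k$ and $t_{k+1}$. Then

$$u_{k+1}=-d_k/u_k,\qquad v_{k+1}=(d_k-\eta_{k+1})t_{k+1}/u_k.$$

The points $0,t_k,t_{k+1}$ are distinct, so strict concavity implies $d_k\ne\eta_{k+1}$. This proves (24) at $k+1$.

For Fletcher–Reeves, $q_k=(1,1,u_k)/2$, and (23) and (25) give

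$$z_{k+1}=\frac{v_k}{1+u_k^2/\eta_{k+1}},\qquad u_{k+1}=u_k+\frac2{z_{k+1}},\qquad v_{k+1}=v_k+\frac{2u_k}{\eta_{k+1}}. \tag{26}$$

At the first step, $z_1<0$, $t_1=t_0+z_1$, and $G(t_1)=-z_1$. Hence $0<t_1<t_0$ and $-2<z_1<0$, which gives $u_1<0$. Strict concavity gives $\eta_1>\eta_0$, so $v_1=2/\eta_1-2/\eta_0<0$. By (26), once $u_k$ and $v_k$ are both negative, they remain negative. This completes the induction. □

Algorithm 5.1 of Ref. 1 restarts the conjugate gradient method after $n$ steps. The next example shows that these restarts do not restore a uniform rate when the preconditioner is omitted. Put $c=(1+\kappa^{-1})/2$ and $\psi(w)=-(1-c)\cos w_1$. The cost $c|x|^2/2+\psi(w)\sin z$ satisfies (3), because its Hessian has the eigenvalues $c$ and $c+(1-c)\sin(z\pm w_1)$. Hence, for $\rho,R>1$, the class $\mathcal P(2,\kappa)$ contains

$$F=\tfrac12w^TAw+\psi(w)\sin z+\tfrac12Rz^2,\qquad A=c\operatorname{diag}(1,\rho). \tag{27}$$

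**Theorem 5.2.** Apply the conjugate gradient method, restarted every three steps, to (27), starting from $(1,1/\rho,0)$. For every $j$,

$$\lim_{R\to\infty}\frac{\Delta_{3j}}{\Delta_0}=\left(\frac{\rho-1}{\rho+1}\right)^{2j}.$$

**Proof.** The steepest descent iterates for $w^TAw/2$ from $(1,1/\rho)$ are

$$w^{(j)}=\left(\frac{\rho-1}{\rho+1}\right)^j\left(1,\frac{(-1)^j}\rho\right). \tag{28}$$

We claim that, after $j$ cycles and as $R\to\infty$, the component $w$ tends to $w^{(j)}$ and $\partial F/\partial z=\psi(w)\cos z+Rz$ tends to a finite nonzero limit $\zeta$. This implies that $z=O(1/R)$ and that the gradient tends to $(a,\zeta)$, where $a=Aw^{(j)}\ne0$. Since $-1/(2R)\le\min F\le0$, the claim proves the theorem. It holds for $j=0$. Assume it for $j$, and number the steps of the next cycle from zero.

In the first step, $p_0$ is bounded, its last component tends to $-\zeta$, and $g_0^Tp_0=-|g_0|^2$. The second derivative of $F$ along $p_0$ is $R\zeta^2(1+o(1))$, uniformly on the line. Hence $R\alpha_0\to(|a|^2+\zeta^2)/\zeta^2$. The limit of $w$ is unchanged, and

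$$g_1\to(a,-|a|^2/\zeta). \tag{29}$$

In the second step, $\beta_0$ has a finite positive limit, and the $w$ component of $d=p_1/(1+\beta_0)$ tends to $-a$. As in Proposition 5.1, $d^Ty_0=0$. Averaging the Hessian over the first step gives

$$-y_0/\alpha_0=\left(Aa+\zeta\nabla\psi(w^{(j)})+o(1),\ R\zeta(1+o(1))\right).$$

The last component of $d$ therefore satisfies

$$Rd_z\to a^TAa/\zeta+a^T\nabla\psi(w^{(j)}). \tag{30}$$

It follows that the convex function $\alpha\mapsto F(x_1+\alpha d)$ converges locally uniformly to $(w^{(j)}-\alpha a)^TA(w^{(j)}-\alpha a)/2$. Its minimizer tends to $|a|^2/(a^TAa)$, so $w$ tends to $w^{(j+1)}$. By (29) and (30), the last component of $g_2$ tends to

$$\zeta'=\psi(w^{(j+1)})-\psi(w^{(j)})-\nabla\psi(w^{(j)})^T(w^{(j+1)}-w^{(j)}).$$

This number is positive, since $-\cos t$ is strictly convex on $[0,1]$ and the first components in (28) are distinct.

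In the third step, $\beta_1$ is bounded for either version, and the last component of $p_1$ tends to zero. Thus $p_2$ is bounded, its last component tends to $-\zeta'$, and $g_2^Tp_2=-|g_2|^2$. The argument for the first step applies again. The limit of $w$ remains $w^{(j+1)}$, and $\partial F/\partial z$ tends to $-|Aw^{(j+1)}|^2/\zeta'\ne0$. This proves the claim for $j+1$. □

A cycle that would solve a quadratic problem exactly thus reduces, in the limit, to one steepest descent step on an ill-conditioned problem. On the same functions, Corollary 4.1 shows that every cycle of three DFP steps reduces the error by a factor depending only on $\kappa$.

**Proof of Theorem 2.1.** Proposition 2.1 and Corollary 4.1 with $N=m+1$ give the last row. They also give the column $m=0$, since all the methods take the same first step. Propositions 2.1 and 5.1 give the conjugate gradient entry for $m=1$. Letting $\rho\to\infty$ in (28) and in Theorem 5.1 gives an infinite index for steepest descent when $m=1$ and for conjugate gradients when $m=2$. These examples extend to larger $m$ by adding variables $\xi_i$ with cost $\xi_i^2/2$, constraint $\xi_i=0$, and starting value zero. □
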